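\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\def\ba{\mathbf{a}}\def\bb{\mathbf{b}}\def\bc{\mathbf{c}}\def\bd{\mathbf{d}}
\def\be{\mathbf{e}}\def\bg{\mathbf{g}}\def\bh{\mathbf{h}}\def\bmm{\mathbf{m}}
\def\bo{\mathbf{o}}\def\br{\mathbf{r}}\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}\def\bx{\mathbf{x}}\def\bz{\mathbf{z}}\def\bG{\mathbf{G}}
\def\bxi{{\boldsymbol\xi}}\def\bzeta{{\boldsymbol\zeta}}
\def\E{\mathbb{E}}\def\P{\mathbb{P}}\def\R{\mathbb{R}}
\def\res{\mathrm{res}}\def\tr{\mathrm{tr}}\def\av{\mathrm{av}}
\def\NSLR{\texttt{NSLR}}\def\RSLR{\texttt{RSLR}}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{remark}[proposition]{Remark}
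\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{The Critical Step Size for Sparse Logistic Regression:\\ A Sharp Complexity Threshold for $\tau$-Stationary Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Newton-type and hard thresholding methods for $\ell_2$-regularized sparse logistic regression search for a $\tau$-stationary point. This optimality condition strengthens as $\tau$ grows, and the values that work best in practice lie far outside the range covered by convergence theory. We determine how large $\tau$ can be on Gaussian data with $n$ samples. The threshold is the average eigenvalue of the inverse of the Hessian block on the support. Below it, a randomized exchange method reaches any fixed tolerance with a dimension-free number of matrix-vector products. Above it, every algorithm needs a constant fraction of the $n$ products that reveal the whole data matrix. This lower bound is unconditional and assumes no continuity or stability of the algorithm. For random labels and a small ratio of sparsity to dimension, points meeting the tolerance do exist beyond the threshold, so the barrier is computational.
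\end{abstract}
\end{frontmatter}

\section{Introduction}
Logistic regression links a sample $\bx\in\R^p$ to its label $y\in\{0,1\}$ through a parameter $\bz$ by
\begin{equation}\label{model}
\Pr(y=1\mid\bx,\bz)=\phi(\langle\bx,\bz\rangle),\qquad \phi(t):=(1+e^{-t})^{-1}.
\end{equation}
For $n$ samples $(\bx_i,y_i)$, the parameter is estimated from the loss
$$\ell(\bz):=\frac1n\sum_{i=1}^n\Big(\ln\big(1+e^{\langle\bx_i,\bz\rangle}\big)-y_i\langle\bx_i,\bz\rangle\Big).$$
When there are many features, one asks for a classifier that uses at most $s$ of them.

\subsection{Sparse logistic regression}
We study the sparse logistic regression (SLR) model of \cite{BRB,WXZ},
\begin{equation}\label{SLR}
\min~f(\bz):=\ell(\bz)+(\lambda/2)\|\bz\|^2,\quad{\rm s.t.}~\|\bz\|_0\le s,
\end{equation}
where $\lambda>0$. Following Beck and Eldar \cite{BE}, a point $\bz$ is \emph{$\tau$-stationary} if it is a projection of $\bz-\tau\nabla f(\bz)$ onto the feasible set. The larger $\tau$ is, the fewer points qualify. A global minimizer is $\tau$-stationary for all $\tau<1/L$, where $L$ is the Lipschitz constant of $\nabla f$. In the other direction, Wang, Xiu and Zhou \cite{WXZ} proved that a $\tau$-stationary point with $\tau>1/\lambda$ is the global minimizer.

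The same authors built the Newton method \NSLR\ on this condition. Their analysis requires $\tau$ to be at most of order $\lambda^2/L^3$. In their experiments, however, the best values were near $4$ for one sparsity level and near $10$ for another. Having no rule for this choice, they start from $\tau=15$ and shrink it when progress is slow. This raises the question that we address: \emph{how large can $\tau$ be if a $\tau$-stationary point is still to be computed efficiently?}

\subsection{Methods of solving SLR and their limits}
Three lines of work bear on this question.

\paragraph{Greedy methods} The set of selected features is updated by thresholding in \cite{BD,Fou,BRB}, by partial replacement in \cite{JTD}, and together with Newton steps in \cite{WXZ,ZXQ}. The admissible step sizes in these analyses are sufficient conditions stated through extreme eigenvalues. Later work determined how much extra sparsity compensates for ill-conditioning \cite{AS,LMW}, the lower bound being conditional, and showed that random supports make sparse linear regression tractable \cite{CMS}. These results do not locate the largest attainable $\tau$.

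\paragraph{Stable local optima} It is a common belief in statistical physics that efficient dynamics end at marginally stable states \cite{MW}. In the Sherrington--Kirkpatrick model, local optima with a uniform gap in their local fields exist \cite{MSS,DGZ} and were conjectured to be hard to find \cite{BAKZ,MSS}. Huang and Sellke \cite{HS} proved this for Lipschitz algorithms and low-degree polynomials; see also \cite{GHLS}. Stochastic control describes what message passing and Lipschitz algorithms achieve in perceptron models \cite{MZ,HSS}. For classification with feature selection, replica calculations indicate a glassy landscape \cite{XOK}.

\paragraph{Matrix-vector complexity} Large-scale solvers reach the data mainly through products with the sample matrix and its transpose. Lower bounds on the number of products are known for eigenvalue problems and least squares \cite{SER,BHSW}. First-order methods with a bounded number of iterations were analysed in \cite{CMW}.

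\subsection{Our contributions}
We consider Gaussian features with $n$ of order $s\ln(p/s)$ and a fixed $\lambda$. This includes the case where $n,p,s$ are proportional, as in the synthetic tests of \cite{WXZ}. Accuracy is measured by the residual in the halting condition of \NSLR. The answer is a number $\chi(\bz)$, computable from a scalar equation, which satisfies
$$\chi(\bz)=\frac1s\,\tr\big[(\nabla^2f(\bz))_{\alpha\alpha}\big]^{-1}+o(1),$$
where $\alpha$ is the set of selected features. The matrix here is the one in the Newton equation of \NSLR.

{\rm C1)} For every $\beta<1$, a randomized exchange method with $\tau=\beta\chi(\bz)$ reaches any fixed tolerance with a number of products that does not depend on $n,p,s$ (Theorem \ref{upper}).

{\rm C2)} For every $\beta>1$ there is a tolerance that no algorithm with $cn$ products reaches with $\tau\ge\beta\chi(\bz)$, except with probability $e^{-cn}$ (Theorem \ref{lower}). The algorithm may be randomized and discontinuous, and may compute without limit between products.

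{\rm C3)} If $s/p$ is small and the labels are random, then points meeting that tolerance exist for all $\beta$ in an interval $(1,\beta^*)$ (Theorem \ref{exist} and Remark \ref{final}). The number of products needed thus jumps from $O(1)$ to $\Theta(n)$ at $\beta=1$.

The closest work is \cite{HS}, and we share with it the idea that a gap is incompatible with continuous motion. There the continuity is a hypothesis on the algorithm. We obtain it from a Brownian filtration instead, which allows us to treat long runs of discontinuous operations such as hard thresholding. Moreover, in \eqref{SLR} all coefficients react when a feature is exchanged, so the position of the threshold has to be found. The two classes of algorithms are different. Our bound counts products, and it does not exclude a polynomial-time method that reads the entire matrix.

\subsection{Organization and notation}
Section \ref{sec-opt} defines $\chi$ and shows that nearly stationary points exist beyond it. Section \ref{sec-up} presents the method and its convergence. Section \ref{sec-low} proves the lower bound, and the last section concludes.

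Let $X:=(\bx_1,\ldots,\bx_n)^T$ and $[p]:=\{1,\ldots,p\}$. For $\alpha\subseteq[p]$, $\overline\alpha$ is its complement, $X_\alpha$ consists of the columns in $\alpha$, and $\bz_\alpha$ is $\bz$ with the entries outside $\alpha$ set to zero. As in \cite{WXZ}, $\Sigma_s(\bv)$ is the family of index sets of $s$ largest entries of $\bv$ in absolute value. Let $\|\bv\|_{[s]}:=\max_{|\alpha|=s}\|\bv_\alpha\|$. At a point $\bz$ we write
$$r_i:=\phi(\langle\bx_i,\bz\rangle)-y_i,\qquad \bg:=\nabla f(\bz)=X^T\br/n+\lambda\bz,$$
and $D(\bz)$ is the diagonal matrix with entries $\phi'(\langle\bx_i,\bz\rangle)\in(0,1/4]$. A Gaussian vector or matrix is \emph{standard} if its entries are independent $\mathcal N(0,1)$. The following assumption holds throughout.

\begin{assumption}\label{ass}
The matrix $X$ is standard Gaussian, $\lambda>0$ is fixed, and as $n\to\infty$,
$$s\to\infty,\qquad s/p\to\rho\in[0,1),\qquad s\ln(p/s)/n\to R\in(0,\infty).$$
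The labels follow \eqref{model} with a parameter $\bz^*$, which is arbitrary if $\rho>0$ and zero if $\rho=0$.
\end{assumption}
The letters $c,C$ denote positive constants that depend only on $\lambda,\rho,R,\beta$ and may change from line to line. All statements are for sufficiently large $n$. Note that $s\le Cn$, $n\le Cp$ and $\ln\binom ps\le Cn$, and that $s/n\to0$ when $\rho=0$.

\section{Optimality}\label{sec-opt}
\subsection{The critical parameter}
For a diagonal matrix $D$ with entries $D_1,\ldots,D_n\in[0,1/4]$ and an integer $m\ge1$, let $\chi_m(D)$ be the positive root of
\begin{equation}\label{chi}
\lambda\chi+\frac1n\sum_{i=1}^n\frac{\chi D_i}{1+(m/n)\chi D_i}=1 .
\end{equation}
The left side increases in $\chi$ with slope at least $\lambda$. So the root is unique, lies in $[1/(\lambda+1/4),1/\lambda]$, and satisfies
\begin{equation}\label{chi-lip}
|\chi_m(D)-\chi_{m'}(D')|\le \frac Cn\Big(|m-m'|+\sum_i|D_i-D_i'|\Big).
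\end{equation}

\begin{definition}
The critical parameter of a feasible point $\bz$ is $\chi(\bz):=\chi_s(D(\bz))$. Its residual is
$$\res_\tau(\bz):=\min_{\alpha\in\Sigma_s(\bz-\tau\bg)}\big(\|\bg_\alpha\|^2+\|\bz_{\overline\alpha}\|^2\big)^{1/2}.$$
\end{definition}
The residual vanishes exactly at $\tau$-stationary points \cite[Theorem 2.4]{WXZ}. We first collect two properties of the data.

\begin{proposition}\label{basic}
There are constants $C_0,c_0>0$ and an event $\mathcal A$ of probability at least $1-e^{-cn}$ on which
\begin{itemize}
\item[i)] $\|X_J\|\le C_0\sqrt n$ whenever $|J|\le2s$;
\item[ii)] $\|\nabla f(\bz)\|_{[s]}\ge c_0$ for every feasible $\bz$.
\end{itemize}
\end{proposition}
Put $L_s:=1+\lambda+C_0^2$. By i), $f$ is $L_s$-smooth along $2s$-sparse directions, and feasible points satisfy
\begin{equation}\label{smooth}
\|\nabla f(\bz)-\lambda\bz\|_{[s]}\le C_0,\qquad\|\nabla f(\bz)-\nabla f(\bz')\|_{[s]}\le L_s\|\bz-\bz'\|.
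\end{equation}
{\bf Proof} i) Use $\P(\|X_J\|>\sqrt n+\sqrt{2s}+t)\le e^{-t^2/2}$ and a union bound over at most $e^{Cn}$ sets.

ii) By \eqref{smooth} we may assume $\|\bz\|\le(C_0+1)/\lambda$. These feasible points have an $\eta$-net of size at most $\binom ps(C/\eta)^s$. By \eqref{smooth} again, it suffices to show $\|\bg\|_{[s]}>2L_s\eta$ on the net for some small constant $\eta$. Fix a point $\bz$ of the net and condition on $X\bz$, $X\bz^*$ and the labels. By i) we may assume $\|X\bz\|\le C\sqrt n$. Then half of the entries of $X\bz$ are bounded, so $\|\br\|\ge c\sqrt n$. The projection of $\bg$ onto $\{\bz,\bz^*\}^\perp$ is $\|\br\|/n$ times a standard Gaussian vector of that subspace.

If $\rho>0$, then $\|\bg\|\le C\|\bg\|_{[s]}$, so $\|\bg\|_{[s]}\le2L_s\eta$ has probability at most $(C\eta)^{p-2}$. As $\rho<1$, the union bound succeeds for small $\eta$.

If $\rho=0$, then $\bz^*=0$ and the entries of $\bg$ off the support of $\bz$ are independent. For small $\eta$, each exceeds $2L_s\eta/\sqrt s$ with probability at least $\sqrt{s/p}$. By Chernoff's bound, fewer than $s$ of them do so with probability at most $e^{-\sqrt{ps}/16}$. The union bound succeeds since $\sqrt{ps}/n\to\infty$. \qed

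Equation \eqref{chi} is the Marchenko--Pastur equation. It also governs leave-one-out effects in unconstrained logistic regression \cite{SC}. If $G$ is a standard Gaussian $n\times m$ matrix and $H:=G^TDG/n+\lambda I$, then
\begin{equation}\label{MP}
\E\big|\tr(H^{-1})/m-\chi_m(D)\big|\to0,\qquad\E\big|(H^{-1})_{11}-\chi_m(D)\big|\to0,
\end{equation}
uniformly over deterministic $D$ and $s/2\le m\le2s$. For $\rho>0$, the first limit is the theorem of \cite{MP,SB}, applied along subsequences on which $m/n$ and the empirical law of the $D_i$ converge. For $\rho=0$, it follows from $\E\|G^TDG/n-(\tr D/n)I\|_F^2\le Cm^2/n=o(m)$. The second limit follows from the first because $H$ is rotation invariant and $\|H^{-1}\|\le1/\lambda$.

\begin{proposition}\label{trace}
The supremum of $\big|\tr[(\nabla^2f(\bz))_{\alpha\alpha}]^{-1}/s-\chi(\bz)\big|$ over all feasible $\bz$ and all $|\alpha|=s$ tends to zero in probability.
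\end{proposition}
{\bf Proof} Fix $\alpha$ and $D$, and let $H:=X_\alpha^TDX_\alpha/n+\lambda I$. The gradient of $\tr(H^{-1})/s$ in $X_\alpha$ is $-2DX_\alpha H^{-2}/(ns)$, whose squared Frobenius norm is at most $1/(ns\lambda^3)$. By Gaussian concentration and \eqref{MP}, a deviation $\varepsilon$ from $\chi_s(D)$ has probability at most $2e^{-c\varepsilon^2ns}$. As $s\to\infty$, this allows a union bound over all $\alpha$ and all $D$ with entries in a grid of mesh $\varepsilon$. On $\mathcal A$, rounding $D(\bz)$ to the grid changes both quantities by $O(\varepsilon)$. \qed

The next lemma explains the role of $\chi$. A point that is nearly stationary beyond $\chi(\bz)$ forces a gap in the entries of $\bz-\chi(\bz)\bg$.

\begin{lemma}\label{gap}
Let $\beta>1$ and $0<\eta\le c$. On $\mathcal A$, let $\bz$ be feasible with $\tau\ge\beta\chi(\bz)$ and $\res_\tau(\bz)\le\eta$. Let $\alpha$ attain the residual, and put
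$$\theta:=\min_{j\in\alpha}|z_j-\tau g_j|,\qquad\bh:=(\bz-\tau\bg)_\alpha+(\chi(\bz)/\tau)(\bz-\tau\bg)_{\overline\alpha}.$$
Then the following hold.
\begin{itemize}
\item[i)] The numbers $\|\bz\|,\|\bg\|_{[s]},\sqrt s\,\theta$ are at most $C$, and the numbers $\|\br\|/\sqrt n$, $1/\chi(\bz)-\lambda$, $\sqrt s\,\theta$ are at least $c$.
\item[ii)] $\|\bh-(\bz-\chi(\bz)\bg)\|\le C\eta$ and $\|\bz-\bh_\alpha\|\le C\eta$.
\item[iii)] $|h_j|\ge\theta$ for $j\in\alpha$, and $|h_j|\le\theta/\beta$ for $j\notin\alpha$.
\end{itemize}
\end{lemma}
{\bf Proof} By \eqref{smooth}, $\lambda\|\bz_\alpha\|\le C_0+\eta$. Hence $\|\bz\|$, $\|\bg\|_{[s]}$ and $\|X\bz\|/\sqrt n$ are bounded. Half of the entries of $X\bz$ are then bounded, which gives the lower bounds on $\|\br\|$ and, by \eqref{chi}, on $1/\chi(\bz)-\lambda$. For $j\notin\alpha$ we have $\tau|g_j|\le\theta+|z_j|$. Therefore
$$\tau c_0\le\tau\|\bg\|_{[s]}\le\tau\eta+\sqrt s\,\theta+\eta,\qquad\sqrt s\,\theta\le\|\bz\|+\tau\eta.$$
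Since $\tau\ge1/(\lambda+1/4)$ and $\eta$ is small, these give $\tau\le C$ and $c\le\sqrt s\,\theta\le C$. Parts ii) and iii) now follow from the definition of $\bh$. \qed

\subsection{Stationarity beyond the critical parameter}
We next show that such points exist. The proof treats vectors with equal nonzero entries as a random code, as in \cite{VT}. It combines a fractional moment bound of the soft covering type \cite{Hay} with Frieze's use of concentration \cite{Fri}.

\begin{theorem}[Existence]\label{exist}
Let $\rho=0$. There is $\beta^*=\beta^*(\lambda,R)>1$ such that for $\beta\in(1,\beta^*)$ and $\varepsilon\in(0,1)$, with probability at least $1-e^{-c\varepsilon^2n}$, some feasible $\bz$ has $\res_{\beta\chi(\bz)}(\bz)\le\varepsilon$.
\end{theorem}
{\bf Proof} The labels are independent of $X$. After changing the signs of rows, we may assume that all labels are $1$, so each sample has loss $l(t):=\ln(1+e^{-t})$.

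\emph{Step 1: the constant $\beta^*$.} Minimize $\int l(\sigma t)P(dt)+\lambda\sigma^2/2$ over $\sigma\ge0$ and over laws $P$ with relative entropy at most $R$ with respect to $\mathcal N(0,1)$. These laws form a weakly compact set with bounded second moments, so a minimizer $(\sigma,P)$ exists. Comparison with $\mathcal N(\sqrt{2R},1)$ and a small scale shows $\sigma>0$.

The law with density proportional to $e^{-\gamma l(\sigma t)}$ with respect to $\mathcal N(0,1)$ has a relative entropy that moves continuously from $0$ to $\infty$ as $\gamma$ does. By the Gibbs variational principle, $P$ is this law for a value $\gamma>0$ with entropy $R$. Denote its density by $F$, and let $S:=\E_P\,l'(\sigma t)^2$. Differentiating in $\sigma$, and then integrating by parts, we obtain
\begin{equation}\label{scalar}
\E_P[t\,l'(\sigma t)]+\lambda\sigma=0,\qquad\lambda+\E_P\,l''(\sigma t)=\gamma S.
\end{equation}
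The relative Fisher information of $P$ is $\E_P[(\ln F)'^{\,2}]=\gamma^2\sigma^2S$. By the logarithmic Sobolev inequality \cite{Gro}, it is at least twice the relative entropy, with equality only for translates of $\mathcal N(0,1)$ \cite{Car}. As $l$ is not affine,
$$\beta^*:=\big(\gamma^2\sigma^2S/(2R)\big)^{1/2}>1 .$$

\emph{Step 2: a planted model.} Take $s$ disjoint groups of $M:=\lfloor p/s\rfloor$ features. For a set $\alpha$ with one feature from each group, let $\bz^\alpha$ equal $\sigma/\sqrt s$ on $\alpha$ and zero elsewhere. Put
$$\mathcal L_\alpha:=\prod_{i=1}^nF(\langle\bx_i,\bz^\alpha\rangle/\sigma),\qquad\mathcal Z:=M^{-s}\sum_\alpha\mathcal L_\alpha.$$
Let $\beta_1:=(\beta+\beta^*)/2$ and $\vartheta:=\sigma\gamma S/(\beta_1\sqrt s)$. For a small constant $\eta$, let $\mathcal E$ be the set of matrices for which some $\bz=\bz^\alpha$ satisfies
\begin{equation}\label{planted}
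\|\bg_\alpha\|\le\eta,\qquad\Big|\chi(\bz)-\frac1{\gamma S}\Big|\le\eta,\qquad\sum_{j\notin\alpha}(|g_j|-\vartheta)_+^2\le\eta^2.
\end{equation}
Under the law $\mathcal L_\alpha\,d\P$, the numbers $\langle\bx_i,\bz^\alpha\rangle/\sigma$ are independent with law $P$, and $X$ remains standard Gaussian on the orthogonal complement of $\bz^\alpha$. By \eqref{scalar} and $s/n\to0$, the first two conditions hold with probability tending to one. Given $X\bz^\alpha$, the $g_j$ with $j\notin\alpha$ are centred normal with variance $(S+o(1))/n$. Then $\vartheta$ is $(\beta^*/\beta_1+o(1))\sqrt{2\ln(p/s)}$ standard deviations, so the last sum has conditional mean at most $(p/n)(s/p)^{1+c}=o(1)$. Hence $\E[\mathcal Z1_{\mathcal E}]\to1$.

\emph{Step 3: removing the planting.} Fix $a\in(0,1)$ and one set $\alpha$. For $J\subseteq\alpha$, let $\mathcal L_J:=\E[\mathcal L_\alpha\mid X_J]$. Sorting the terms of $\mathcal Z$ by their intersection with $\alpha$ gives $\E[\mathcal Z\mid X_\alpha]\le\sum_JM^{-|J|}\mathcal L_J$. By symmetry, Jensen's inequality and the subadditivity of $t^a$,
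$$\E\mathcal Z^{1+a}=\E[\mathcal L_\alpha\mathcal Z^a]\le\sum_{J\subseteq\alpha}M^{-a|J|}\,\E\mathcal L_J^{1+a}.$$
Let $q:=|J|/s$. Each of the $n$ factors of $\mathcal L_J$ is the conditional expectation of $F$ given a normal variable with correlation $\sqrt q$. By Gaussian hypercontractivity \cite{Gro}, its $L^{1+a}$ norm is at most $\|F\|_{1+qa}$. Also $\ln\E F^{1+x}\le Rx+Cx^2$ for $0\le x\le1$. Hence $\ln\E\mathcal L_J^{1+a}\le n(qaR+Ca^2)$. Since $s\ln M=(R+o(1))n$ and $2^s=e^{o(n)}$, we get $\E\mathcal Z^{1+a}\le e^{Ca^2n+o(n)}$. H\"older's inequality and Step 2 give $\P(\mathcal E)\ge e^{-Can-o(n)}$. As $a$ is arbitrary, $\P(\mathcal E)=e^{-o(n)}$.

\emph{Step 4: concentration.} By Gaussian concentration, with probability at least $1-e^{-c\eta^2n}$ the event $\mathcal A$ holds and $\|X-X'\|_F\le\eta\sqrt n$ for some $X'\in\mathcal E$. Let $\bz=\bz^\alpha$ satisfy \eqref{planted} for $X'$. Passing from $X'$ to $X$ changes $X\bz/\sqrt n$, $\br/\sqrt n$ and $\chi(\bz)$ by $O(\eta)$, and changes $\bg$ by $O(\eta)$ in the norm $\|\cdot\|_{[s]}$. So $\tau:=\beta\chi(\bz)$ satisfies $\tau\vartheta\le(1-c)\sigma/\sqrt s$.

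Take $\alpha^+\in\Sigma_s(\bz-\tau\bg)$, and let $I:=\alpha\setminus\alpha^+$, $J:=\alpha^+\setminus\alpha$ and $m:=|I|=|J|$. Then
$$\sigma\sqrt{m/s}-C\eta\le\|(\bz-\tau\bg)_I\|\le\tau\|\bg_J\|\le(1-c)\sigma\sqrt{m/s}+C\eta.$$
Thus $\|\bz_I\|$ and $\|\bg_J\|$ are $O(\eta)$, and so is $\res_\tau(\bz)$. Choose $\eta=c\varepsilon$. \qed

\section{Convergence Analysis}\label{sec-up}
\subsection{The framework}
An \emph{algorithm} receives the labels and the parameters of \eqref{SLR}. It learns about $X$ only through \emph{products} $X\bv$ or $X^T\bu$. Each input vector, and the output, may be any measurable function of the earlier answers and of internal randomness. A gradient costs two products, as does a Hessian-vector multiplication, and $n$ products determine $X$.

In the proofs we count $X\bz^*$ as an initial product. The labels are then a function of its answer and of independent randomness. We use the standard conditioning property of Gaussian matrices.

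\begin{lemma}[\cite{Bol,BM}]\label{cond}
After finitely many products, let $P_V$ and $P_U$ be the orthogonal projections onto the spans of the vectors multiplied by $X$ and by $X^T$. Given all answers and the internal randomness, $(I-P_U)X(I-P_V)$ has the law of $(I-P_U)G(I-P_V)$, where $G$ is an independent standard Gaussian matrix.
\end{lemma}

Our method proposes the same index set as \NSLR. It takes $\tau$ from \eqref{chi} and carries out only a random fraction of the proposed exchanges.

\begin{algorithm}
\caption{\RSLR: Randomized exchange method for SLR}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialize} $\beta,\pi,\varepsilon,\varepsilon'\in(0,1)$ and $\alpha_0:=[s]$.
\FOR{$k=0,1,2,\ldots$}
\STATE Find $\bz^k$ supported in $\alpha_k$ with $\|\bg^k_{\alpha_k}\|\le\varepsilon'$, where $\bg^k:=\nabla f(\bz^k)$.
\STATE Set $\tau_k:=\beta\chi(\bz^k)$. If $\res_{\tau_k}(\bz^k)\le\varepsilon$, return $\bz^k$.
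\STATE Pick $\alpha^+\in\Sigma_s(\bz^k-\tau_k\bg^k)$ and pair $\alpha_k\setminus\alpha^+$ with $\alpha^+\setminus\alpha_k$.
\STATE Exchange each pair independently with probability $\pi$ to obtain $\alpha_{k+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
We add three comments on \RSLR.
\begin{itemize}
\item[i)] Step 3 has a fixed budget of $C\ln(2/\varepsilon')$ products. On $\mathcal A$ this suffices for gradient steps of length $1/L_s$ from the origin. Newton steps computed by conjugate gradients may be interleaved and kept whenever they decrease $f$.
\item[ii)] Once $X\bz^k$ is known, $\chi(\bz^k)$ needs no further products.
\item[iii)] Take $n=0.2p$ and $s=0.05p$, as in \cite{WXZ}, and let $\lambda$ be small. Then $1/L\approx0.38$, whereas \eqref{chi} gives $\chi(\bz)\ge\chi(0)\approx5.3$. The critical parameter increases with $s/n$ and as the weights $D_i$ decrease.
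\end{itemize}
\end{remark}

\subsection{Dimension-free convergence}
Let $\Phi(\alpha)\in[0,\ln2]$ be the minimum of $f$ over vectors supported in $\alpha$. Let $\mathcal C_k$ be the event that \RSLR\ has not stopped in iterations $0,\ldots,k$. After it stops, we set $\alpha_{k+1}:=\alpha_k$.

\begin{lemma}[Descent property]\label{descent}
Let $\beta,\varepsilon\in(0,1)$. There are constants $c_1,c_2>0$ such that, with $\pi=c_1\varepsilon^4$ and $\varepsilon'=c_2\varepsilon^6$, every fixed $k$ satisfies
$$\E[\Phi(\alpha_{k+1})-\Phi(\alpha_k)]\le-c\varepsilon^6\,\P(\mathcal C_k)+o(1).$$
\end{lemma}
{\bf Proof} Condition on all information available before Step 6 of iteration $k$, and drop the index $k$. Since $\Phi$ is bounded, events of probability $o(1)$ may be ignored. So we assume that $\mathcal C_k$ holds and that $\mathcal A$ has conditional probability at least $1-1/n$, and we work on $\mathcal A$. There $f(\bz)\le\Phi(\alpha)+C\varepsilon'$ and $\|\bz\|+\|\bg\|_{[s]}\le C$. It suffices to find a point supported in $\alpha_{k+1}$ with a sufficiently low expected objective.

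Let $I:=\alpha\setminus\alpha^+$, $J:=\alpha^+\setminus\alpha$, $m:=|I|$ and $\theta:=\min_{j\in\alpha^+}|z_j-\tau g_j|$. Then
\begin{equation}\label{IJ}
\theta\le C/\sqrt s,\qquad|z_i-\tau g_i|\le\theta\le\tau|g_j|\quad(i\in I,~j\in J).
\end{equation}
In particular $\|\bz_I\|^2\le2m\theta^2+C\varepsilon'$. As the method did not stop,
\begin{equation}\label{nostop}
\varepsilon^2\le\|\bg_J\|^2+2m\theta^2+C\varepsilon'.
\end{equation}
Let $I'\subseteq I$ and $J'\subseteq J$ be the exchanged indices, and $m':=|I'|$.

\emph{Case 1: $m\theta^2\le\varepsilon^2/(8L_s^2)$.} By \eqref{nostop}, $\|\bg_J\|^2\ge\varepsilon^2/2$. Smoothness gives
$$f(\bz-\bz_{I'}-\bg_{J'}/L_s)-f(\bz)\le-\frac{\|\bg_{J'}\|^2}{2L_s}+\frac{L_s}2\|\bz_{I'}\|^2+C\varepsilon'.$$
The right side has mean at most $-\pi\varepsilon^2/(8L_s)+C\varepsilon'$.

\emph{Case 2: $m\theta^2>\varepsilon^2/(8L_s^2)$.} Now $m\ge c\varepsilon^2s\to\infty$, so we may assume $m'\le2\pi m$. Define $\bv$ by $v_i:=-(z_i-\tau g_i)$ on $I'$, by $v_j:=-\theta\,\mathrm{sign}(g_j)$ on $J'$, and by zero elsewhere. Then $\|\bv\|^2\le2m'\theta^2\le C\pi$.

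Restrict to $\alpha\cup J$ all vectors multiplied by $X$ so far and all answers to products with $X^T$. Let $\mathcal V$ be the span of these restrictions and $P$ the projection onto it. The dimension of $\mathcal V$ is bounded as $n\to\infty$. By Lemma \ref{cond}, we may write
$$X\bd=(I-P_U)G\bd\quad\text{for all $\bd\perp\mathcal V$ supported in $\alpha\cup J$},$$
with $G$ independent of the past and of the exchanges. The pairs contribute orthogonal vectors of squared norm at most $2\theta^2$ to $\bv$, each independently with probability $\pi$. Hence
\begin{equation}\label{Pv}
\E\|P\bv\|^2\le2\pi^2m\theta^2+2\pi\theta^2\dim\mathcal V\le C\pi^2+o(1).
\end{equation}

Let $\mathcal U$ be the space of vectors supported in $\alpha\setminus I'$ and orthogonal to $\mathcal V$. It is orthogonal to $\bv^\perp:=\bv-P\bv$, and its dimension is at least $s-m'-\dim\mathcal V$. With $D:=D(\bz)$, let $\bd$ minimize
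$$Q(\bd):=\|D^{1/2}G\bd\|^2/n+\lambda\|\bd\|^2$$
over $\bv^\perp+\mathcal U$. If $\bv^\perp=0$, then $\bd=0$. Otherwise the minimum is $\|\bv^\perp\|^2/(H^{-1})_{11}$, where $H$ is the matrix of $Q$ in an orthonormal basis of $\R\bv^\perp+\mathcal U$ whose first vector is parallel to $\bv^\perp$. We may assume that $G$ has norm at most $C\sqrt n$ on this space. By \eqref{MP} and \eqref{chi-lip}, we may also assume
\begin{equation}\label{Q}
Q(\bd)\le\big(1/\chi(\bz)+C\pi\big)\|\bv\|^2 .
\end{equation}
In particular $\|\bd\|\le C\|\bv\|$.

By the normal equations, $\bw:=G\bd$ equals $MG\bv^\perp$, where the matrix $M$ depends only on $D$ and the restriction of $G$ to $\mathcal U$, and $\|M\|\le C$. This restriction is independent of $G\bv^\perp$. Given it, $\bw$ is centred Gaussian with covariance at most $C\|\bv\|^2I$. Thus
\begin{equation}\label{w}
\frac1n\E\sum_i|w_i|^3\le C\pi^{3/2},\qquad\frac1n\E\|P_U\bw\|^2=o(1).
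\end{equation}

Consider $\bz':=\bz+\bd+P\bv\in\bz+\bv+\mathcal U$. We have $X(\bz'-\bz)=\bw-P_U\bw+XP\bv$. By \eqref{IJ}, $\langle\bg,\bz'-\bz\rangle\le-m'\theta^2/\tau+C\varepsilon'$. The logistic loss has bounded second and third derivatives, so Taylor's formula gives
$$f(\bz')-f(\bz)\le\langle\bg,\bz'-\bz\rangle+\frac{Q(\bd)}2+\frac1n\sum_i|w_i|^3+C\|\bv\|\Big(\|P\bv\|+\frac{\|P_U\bw\|}{\sqrt n}\Big).$$
By \eqref{Pv}--\eqref{w}, the mean of the right side is at most
$$-\pi m\theta^2\big(1/\tau-1/\chi(\bz)\big)+C\pi^{3/2}+C\varepsilon'+o(1).$$
Here $1/\tau-1/\chi(\bz)\ge\lambda(1-\beta)$. Finally, $\bz'_{I'}=\tau\bg_{I'}$. Setting these entries to zero costs at most $C\varepsilon'$ and gives a point supported in $\alpha_{k+1}$.

In both cases the expected change is at most $-c\pi\varepsilon^2+C\pi^{3/2}+C\varepsilon'+o(1)$. It remains to choose $c_1$, and then $c_2$, small enough. \qed

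\begin{theorem}[Dimension-free convergence]\label{upper}
Let $\beta,\varepsilon,\delta\in(0,1)$, and choose $\pi,\varepsilon'$ as in Lemma \ref{descent}. With probability at least $1-\delta$, \RSLR\ returns a feasible $\bz$ with $\res_{\beta\chi(\bz)}(\bz)\le\varepsilon$ after at most $C\delta^{-1}\varepsilon^{-6}\ln(2/\varepsilon)$ products.
\end{theorem}
{\bf Proof} The events $\mathcal C_k$ decrease. Summing Lemma \ref{descent} over $k<K$ gives $c\varepsilon^6K\,\P(\mathcal C_{K-1})\le\ln2+o(1)$. Take $K:=\lceil C\delta^{-1}\varepsilon^{-6}\rceil$. \qed

\section{Complexity Lower Bound}\label{sec-low}
In this section $\beta>1$, and $\eta>0$ is a small constant to be chosen last. Until Theorem \ref{lower}, the constants $c,C$ do not depend on $\eta$. We reveal the answers to the products continuously in time and follow the remaining uncertainty about the final index set. The gap of Lemma \ref{gap} will force this uncertainty to be negligible while there is still too much noise for that to be possible.

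\subsection{A Gaussian representation}
Consider an algorithm that returns a feasible $\bz$ and a number $\tau$. We fix its internal randomness and the randomness that generates the labels from $X\bz^*$. By adding products and orthonormalizing, we arrange it in $T\le\min\{n,p\}$ rounds. Round $k$ asks for $X\bv_k$ and then for $X^T\bu_k$, and the matrices $V:=(\bv_1,\ldots,\bv_T)$ and $U:=(\bu_1,\ldots,\bu_T)$ have orthonormal columns. One initial round ensures $\bz^*\in\R\bv_1$, and one final round ensures $\bz=VV^T\bz$ and $\br=UU^T\br$. So $T$ exceeds the original number of products by two.

\begin{lemma}\label{rep}
There are independent standard Gaussian vectors $\bzeta_1,\bxi_1,\ldots,\bzeta_T,\bxi_T$, with $\bzeta_k\in\R^n$ and $\bxi_k\in\R^p$, such that $\bv_k$ is a function of those before $\bzeta_k$ and $\bu_k$ is a function of those before $\bxi_k$. With $Z:=(\bzeta_1,\ldots,\bzeta_T)$ and $\Xi:=(\bxi_1,\ldots,\bxi_T)$,
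\begin{equation}\label{XV}
XV=Z+U\Xi^TV-UN,\qquad X^TU=\Xi+VZ^TU-VN^T,
\end{equation}
where $N$ is a standard Gaussian $T\times T$ matrix determined by $(Z,\Xi)$.
\end{lemma}
{\bf Proof} Take $N$ independent of $X$ and set
\begin{align*}
\bzeta_k&:=X\bv_k+\sum_{j<k}\big(N_{jk}-\langle\bu_j,X\bv_k\rangle\big)\bu_j,\\
\bxi_k&:=X^T\bu_k+\sum_{j\le k}\big(N_{kj}-\langle\bu_k,X\bv_j\rangle\big)\bv_j.
\end{align*}
By Lemma \ref{cond}, each vector is standard Gaussian given the earlier ones. For $j<k$, we have $N_{jk}=\langle\bu_j,\bzeta_k\rangle$ and $\langle\bu_j,X\bv_k\rangle=\langle\bxi_j,\bv_k\rangle$. For $j\ge k$, we have $N_{jk}=\langle\bxi_j,\bv_k\rangle$ and $\langle\bu_j,X\bv_k\rangle=\langle\bu_j,\bzeta_k\rangle$. These identities give \eqref{XV}. They also show by induction that each answer is a function of the Gaussian vectors up to that moment. \qed

Let $\mathcal S$ be the event that $\tau\ge\beta\chi(\bz)$, that the conclusions of Lemma \ref{gap} hold for $\alpha,\theta,\bh$ as defined there, and that
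\begin{equation}\label{good}
\|Z\|\le3\sqrt n,\qquad\max_{\|\bo\|=1}\|\Xi\bo\|_{[s]}\le C\sqrt n,\qquad\|N\|\le\eta\sqrt n.
\end{equation}
Ties in the choice of $\alpha$ are broken by a fixed rule, so $\mathcal S$ is determined by $(Z,\Xi)$. On $\mathcal S$, the vector
\begin{equation}\label{coef}
\Big(\Xi^T\bz/\sqrt n,~Z^T\br/n,~V^T\bz,~U^T\br/\sqrt n,~\chi(\bz),~\sqrt s\,\theta\Big)\in\R^{4T+2}
\end{equation}
is bounded. Hence $\mathcal S$ splits into at most $(C/\eta)^{4T+2}$ events, called \emph{cells}, on each of which \eqref{coef} varies by at most $\eta$. We will show that each cell has probability less than $e^{-\eta^2n}$.

Suppose that a cell $\mathcal E$ has $\P(\mathcal E)\ge e^{-\eta^2n}$. Fix one value $(\ba,\bb,\bc,\bd,\chi,\vartheta)$ taken by \eqref{coef} on $\mathcal E$, and put
$$\mu:=\frac{s\chi}n,\qquad\omega:=\frac1\chi-\lambda,\qquad\theta_+:=\frac{\vartheta-\eta}{\sqrt s},\qquad\theta_-:=\frac{\vartheta+\eta}{\beta\sqrt s}.$$
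All of these are deterministic. By Lemma \ref{gap}, $\omega\ge c$ and $\|\bd\|\ge c$, and on $\mathcal E$,
\begin{equation}\label{hgap}
|h_j|\ge\theta_+~~(j\in\alpha),\qquad|h_j|\le\theta_-~~(j\notin\alpha),\qquad\Gamma:=\frac{\theta_+-\theta_-}3\ge\frac c{\sqrt s}.
\end{equation}

Let $W$ be a Brownian motion in $\R^n\times\R^p$ on $[0,2T]$, with filtration $(\mathcal F_t)$. Realize $\bzeta_k$ as the increment of its first component over $[2k-2,2k-1]$, and $\bxi_k$ as the increment of its second component over $[2k-1,2k]$. We use F\"ollmer's theorem \cite{Fol,Leh}: under $\P(\,\cdot\mid\mathcal E)$ there is an adapted drift $\upsilon$ such that $\widetilde W_t:=W_t-\int_0^t\upsilon$ is an $(\mathcal F_t)$-Brownian motion and $\int\|\upsilon\|^2$ has mean $2\ln(1/\P(\mathcal E))$.

Until the end of Lemma \ref{cell}, \emph{all expectations are under $\P(\,\cdot\mid\mathcal E)$}, and $\|Y\|_*:=(\E\|Y\|^2)^{1/2}$. The corresponding increments of $\widetilde W$ form standard Gaussian matrices $\widetilde Z,\widetilde\Xi$, and
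\begin{equation}\label{drift}
\E\|Z-\widetilde Z\|_F^2+\E\|\Xi-\widetilde\Xi\|_F^2\le2\eta^2n.
\end{equation}
Define $\bmm:=X\bz+\mu\br$. Multiply the identities \eqref{XV} by $V^T\bz$ and $U^T\br$, respectively. Using \eqref{good}--\eqref{drift} and Lemma \ref{gap} ii), we obtain
\begin{equation}\label{fields}
\begin{aligned}
\bh&=\chi V(\omega\bc-\bb)-\chi\widetilde\Xi\bd/\sqrt n+\be_0+\bw,\\
\bmm&=\sqrt n\,U(\ba+\mu\bd)+\widetilde Z\bc+\be_0',
\end{aligned}
\end{equation}
where $\|\be_0\|_*\le C\eta$, $\|\be_0'\|_*\le C\eta\sqrt n$, and $\|\bw\|_{[s]}\le C\eta$ almost surely. The vector $\bw$ collects the two terms $(\chi-\chi(\bz))\bg$ and $\chi\Xi(\bd-U^T\br/\sqrt n)/\sqrt n$.

Finally, define $\psi_i:\R\to\R$ by $\psi_i\big(x+\mu(\phi(x)-y_i)\big)=\phi(x)-y_i$. Its derivative at this argument is $\phi'(x)/(1+\mu\phi'(x))$. By \eqref{chi},
\begin{equation}\label{psi}
r_i=\psi_i(m_i),\quad0<\psi_i'\le\frac1{4+\mu},\quad|\psi_i''|\le1,\quad\frac1n\sum_i\psi_i'(m_i)=\omega+O(\eta).
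\end{equation}

\subsection{The remaining uncertainty}
Let $t_0:=1$ if $\rho>0$ and $t_0:=0$ if $\rho=0$. Fix $t\in[t_0,2T]$, so that the labels and the functions $\psi_i$ are $\mathcal F_t$-measurable. Write $\Pi Y:=Y-\E[Y\mid\mathcal F_t]$, and let
$$K:=\{k\in[T]:2k-2\ge t\},\qquad K':=\{k\in[T]:2k-1\ge t\}.$$
For $k\in K$, the $k$th column of $\widetilde Z$ is independent of $\mathcal F_t$. For $k\notin K$, $\bv_k$ is $\mathcal F_t$-measurable. The same holds for $K'$, $\widetilde\Xi$ and $\bu_k$. Hence every deterministic $\bo\in\R^T$ satisfies
\begin{equation}\label{tail}
\|\Pi V\bo\|_*\le\|\bo_K\|,\qquad\|\Pi U\bo\|_*\le\|\bo_{K'}\|.
\end{equation}
Put
$$\epsilon_1:=\chi\|(\omega\bc-\bb)_K\|,\qquad\epsilon_2:=\|(\ba+\mu\bd)_{K'}\|.$$
Let $\bar\bh$ and $\bar\bmm$ be the conditional expectations, given $\mathcal F_t$, of the first two terms in each line of \eqref{fields}. Then
\begin{equation}\label{split}
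\begin{aligned}
\bh&=\bar\bh+\bG+\be+\bw,&\|\be\|_*&\le\epsilon_1+C\eta,\\
\bmm&=\bar\bmm+\bG'+\be',&\|\be'\|_*&\le\sqrt n(\epsilon_2+C\eta),
\end{aligned}
\end{equation}
where $\bG:=-\chi\Pi\widetilde\Xi\bd/\sqrt n$ and $\bG':=\Pi\widetilde Z\bc$. These two vectors are independent of $\mathcal F_t$, with laws $\mathcal N(0,\nu_1^2I/n)$ and $\mathcal N(0,\nu_2^2I)$. The numbers $\nu_1,\nu_2$ are bounded, continuous and nonincreasing in $t$, and vanish at $2T$. They satisfy $\nu_1\ge\chi\|\bd_{K'}\|$ and $\nu_2\ge\|\bc_K\|$.

We mark by $\sharp$ a copy of the whole process that is conditionally independent given $\mathcal F_t$. The uncertainty about the index set is measured by
$$F:=\alpha\,\triangle\,\alpha^\sharp,\qquad\delta:=\frac{\E|F|}s=\frac2s\sum_j\E[p_j(1-p_j)],$$
where $p_j$ is the conditional probability of $j\in\alpha$ given $\mathcal F_t$. In terms of the original measure, $p_j=\P(j\in\alpha,\mathcal E\mid\mathcal F_t)/\P(\mathcal E\mid\mathcal F_t)$. This is a ratio of continuous martingales, and the denominator is almost surely positive on $\mathcal E$. Thus $\delta$ is continuous in $t$, and it vanishes at $2T$.

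\begin{lemma}\label{three}
If $\delta\le1$, then with $\bar\delta:=\delta\ln(e/\delta)$,
\begin{align}
\epsilon_1&\le\Big(\chi\sqrt{\omega/(4+\mu)}+C\sqrt{\nu_2+\epsilon_2+\eta}\Big)\epsilon_2+C\eta,\label{one}\\
\epsilon_2&\le\Big(\sqrt{s/n}+C\sqrt{\bar\delta}\Big)\epsilon_1+C\bar\delta+C\eta,\label{two}\\
\delta&\le C(\epsilon_1^2+\eta^2).\label{thr}
\end{align}
\end{lemma}
{\bf Proof} \emph{The samples.} Write $\av(Y):=\frac1n\sum_i\E Y_i$, with products and functions taken entrywise. Let $\bo$ be a unit vector supported in $K$, and $\bzeta:=\widetilde Z\bo$. The pair $(\bzeta,\bG')$ is Gaussian and independent of $\mathcal F_t$, with $\E\zeta_iG_i'=\langle\bo,\bc\rangle$. By \eqref{drift}, \eqref{psi} and \eqref{split},
$$\langle\bo,\bb\rangle=\av(\zeta r)+O(\eta)=\av\big(\zeta\,\psi(\bar m+G')\big)+\av(\zeta\kappa e')+O(\eta),$$
where $\kappa_i$ is the mean of $\psi_i'$ between $\bar m_i+G_i'$ and $m_i$. Gaussian integration by parts and $|\langle\bo,\bc\rangle|\le\nu_2$ give
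$$\av\big(\zeta\,\psi(\bar m+G')\big)=\langle\bo,\bc\rangle\,\av\big(\psi'(\bar m+G')\big)=\omega\langle\bo,\bc\rangle+O(\nu_2\epsilon_2+\eta).$$
Both $\kappa_i$ and $\psi_i'(m_i)$ are within $|G_i'|+|e_i'|$ of $\psi_i'(\bar m_i)$, which is independent of $\zeta_i$. Hence, by \eqref{psi} and the Cauchy--Schwarz inequality,
$$\av(\zeta^2\kappa^2)\le\frac{\av(\zeta^2\kappa)}{4+\mu}\le\frac{\omega+C(\nu_2+\epsilon_2+\eta)}{4+\mu}.$$
Also $|\av(\zeta\kappa e')|\le\av(\zeta^2\kappa^2)^{1/2}(\epsilon_2+C\eta)$. Maximizing $\chi\langle\bo,\omega\bc-\bb\rangle$ over $\bo$ proves \eqref{one}.

\emph{The features.} Let $\bo$ be a unit vector supported in $K'$, and $\bxi:=\widetilde\Xi\bo$. The vector $\bz-\bh_\alpha$ is $2s$-sparse and has norm $O(\eta)$. Using first \eqref{good} and then \eqref{drift}, we get
$$\langle\bo,\ba\rangle=\E\langle\bxi,\bh_\alpha\rangle/\sqrt n+O(\eta).$$
The pair $(\bxi,\bG)$ is independent of $(\bar\bh,\alpha^\sharp)$, and $|\alpha^\sharp|=s$. Therefore
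$$\E\langle\bxi,(\bar\bh+\bG)_{\alpha^\sharp}\rangle/\sqrt n=-\mu\langle\bo,\bd\rangle,\qquad|\E\langle\bxi,(\be+\bw)_{\alpha^\sharp}\rangle|\le\sqrt s\,(\epsilon_1+C\eta).$$
It follows that
\begin{equation}\label{flip}
|\langle\bo,\ba+\mu\bd\rangle|\le\sqrt{s/n}\,\epsilon_1+\|\bxi_F\|_*\|\bh_F\|_*/\sqrt n+C\eta.
\end{equation}
The middle term vanishes if $\delta=0$. Otherwise, whatever the dependence between $\bxi$ and $F$, Jensen's inequality gives
$$\exp\Big(\frac{\|\bxi_F\|_*^2}{4\delta s}\Big)\le\frac1{\delta s}\sum_{j=1}^p\E e^{\xi_j^2/4}=\frac{\sqrt2\,p}{\delta s}.$$
So $\|\bxi_F\|_*^2\le Cn\bar\delta$, and in the same way $\|\bG_F\|_*^2+\|\bG^\sharp_F\|_*^2\le C\bar\delta$. For $j\in F$, \eqref{hgap} gives $|h_j|\le\theta_-+|h_j-h_j^\sharp|$. The vector $\bar\bh$ cancels in $\bh-\bh^\sharp$, and $|F|\le2s$. Hence $\|\bh_F\|_*^2\le C(\bar\delta+\epsilon_1^2+\eta^2)$. Inserting these bounds in \eqref{flip} proves \eqref{two}.

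\emph{The gap.} Let $B:=\{j:|e_j+w_j|\ge\Gamma\}$. Since $\eta$ is small, at most $Cs\eta^2$ entries of $\bw$ reach $\Gamma/2$ in absolute value. Thus
\begin{equation}\label{B}
\E|B|\le Cs(\epsilon_1^2+\eta^2).
\end{equation}
Let $\varphi(x)$ be $0$ for $|x|\le\theta_-+\Gamma$, be $1$ for $|x|\ge\theta_+-\Gamma$, and be linear in $|x|$ in between. For $j\notin B$, \eqref{hgap} shows that $\varphi(\bar h_j+G_j)=1_{\{j\in\alpha\}}$ and $\varphi'(\bar h_j+G_j)=0$. The Gaussian Poincar\'e inequality now yields
$$\E|F|\le2\E|B|+2\sum_j\E\,\mathrm{Var}\big(\varphi(\bar h_j+G_j)\mid\mathcal F_t\big)\le\Big(2+\frac{2\nu_1^2}{n\Gamma^2}\Big)\E|B|.$$
Together with \eqref{B}, this proves \eqref{thr}. \qed

\begin{lemma}\label{cell}
If $\eta$ is a sufficiently small constant, every cell has probability less than $e^{-\eta^2n}$.
\end{lemma}
{\bf Proof} Assume the contrary and keep the notation above. The product of the leading coefficients in \eqref{one} and \eqref{two} is
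\begin{equation}\label{gain}
\Big(\frac\mu{4+\mu}\,\chi\omega\Big)^{1/2}\le(1-\lambda\chi)^{1/2}\le(1+4\lambda)^{-1/2}<1.
\end{equation}
If $\rho>0$, we also have
\begin{equation}\label{crude}
\epsilon_2\le C(\nu_1+\nu_2+\eta).
\end{equation}
Indeed, $\mu\|\bd_{K'}\|\le C\nu_1$. For a unit vector $\bo$ supported in $K'$, \eqref{drift} and \eqref{tail} give
$$\langle\bo,\ba\rangle=\E\langle\widetilde\Xi\bo,\Pi\bz\rangle/\sqrt n+O(\eta)\le\sqrt{p/n}\,(\nu_2+\eta)+C\eta.$$

If $\rho=0$, call every $t\in[0,2T]$ \emph{admissible}. If $\rho>0$, call $t\in[1,2T]$ admissible when $\nu_1+\nu_2\le\nu_0$, for a small constant $\nu_0$. Suppose that $t$ is admissible and that $\delta\le\delta_0$, for a small constant $\delta_0$. Then the product of the full coefficients in \eqref{one} and \eqref{two} is at most $1-c$. For $\rho>0$ this follows from \eqref{gain} and \eqref{crude}. For $\rho=0$ it holds because the first coefficient is bounded and $s/n\to0$.

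Hence $\epsilon_1+\epsilon_2\le C(\bar\delta+\eta)$, and \eqref{thr} gives $\delta\le C\delta^2\ln^2(e/\delta)+C\eta^2$. If $\delta_0$ is small enough, we conclude that
\begin{equation}\label{frozen}
\delta\le C\eta^2,\qquad\epsilon_1+\epsilon_2\le C\eta.
\end{equation}
Choose $\eta$ so small that $C\eta^2<\delta_0$. The admissible times form an interval ending at $2T$. On it, the continuous function $\delta$ avoids $(C\eta^2,\delta_0]$ and ends at zero. So \eqref{frozen} holds at every admissible time.

\emph{Case $\rho=0$.} Take $t=0$. Then $K=[T]$ and $\|\bar\bh\|\le\epsilon_1\le C\eta$. Since $\alpha^\sharp$ is independent of $\bG$, \eqref{hgap} and \eqref{split} give
$$c\le\theta_+^2s(1-\delta)\le\E\|\bh_{\alpha^\sharp}\|^2\le C(s/n+\eta^2).$$
This is false for small $\eta$ and large $n$.

\emph{Case $\rho>0$.} At $t=1$ we have $\nu_1=\chi\|\bd\|\ge c$, which we may assume exceeds $\nu_0$. So there is an admissible $t$ with $\nu_1+\nu_2=\nu_0$. At this time, integration by parts, \eqref{frozen} and \eqref{tail} give
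$$\omega\nu_2^2-C\eta\nu_2\le\av(G'r)=\av(G'\,\Pi r)\le\nu_2(\nu_1/\chi+\eta).$$
Hence $\nu_1\ge c\nu_0$ for small $\eta$. Since $p\le Cn$, the definition of $\bar\bh$ gives $\|\bar\bh\|_*\le C$. So in expectation at least $p/2$ indices have $|\bar h_j|\le C/\sqrt n$.

The interval $(\theta_-+\Gamma,\theta_+-\Gamma)$ has length at least $c/\sqrt n$ and lies in $[0,C/\sqrt n]$. For each of these indices, $\bar h_j+G_j$ falls in it with conditional probability at least a constant $c(\nu_0)>0$. When it does, $j\in B$. Therefore $\E|B|\ge c(\nu_0)p/2$. For small $\eta$, this contradicts \eqref{B} and \eqref{frozen}. \qed

\subsection{The lower bound}
We can now state the main result of this section.

\begin{theorem}[Linear lower bound]\label{lower}
For every $\beta>1$ there are $\varepsilon_0,\kappa_0>0$, depending only on $\lambda,\rho,R,\beta$, with the following property. If an algorithm uses at most $\kappa_0n$ products and returns a feasible $\bz$ and a number $\tau$, then
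$$\P\big(\tau\ge\beta\chi(\bz)\ \text{ and }\ \res_\tau(\bz)\le\varepsilon_0\big)\le e^{-\kappa_0n}.$$
\end{theorem}
{\bf Proof} Let $\eta$ be as in Lemma \ref{cell}, and put $\varepsilon_0:=\eta$. We have $T\le\kappa_0n+2$. If $\kappa_0<\eta^2/16$, the norm bound used in Proposition \ref{basic} i) shows that \eqref{good} fails with probability at most $e^{-c\eta^2n}$. By Lemma \ref{gap}, a successful run lies in $\mathcal S$ unless $\mathcal A$ or \eqref{good} fails. So by Lemma \ref{cell}, the probability of success is at most
$$e^{-cn}+e^{-c\eta^2n}+(C/\eta)^{4T+2}e^{-\eta^2n}.$$
This is at most $e^{-\kappa_0n}$ when $\kappa_0$ is small enough. \qed

\begin{remark}\label{final}
Theorem \ref{lower} has the following consequences.
\begin{itemize}
\item[i)] Let \NSLR\ solve each Newton equation by $O(\ln n)$ conjugate gradient steps, which on $\mathcal A$ gives any prescribed inverse polynomial relative accuracy. Its line search needs only two products. Whatever rule updates $\tau_k$ from the past computations, the method cannot halt at tolerance $\varepsilon_0$ with $\tau_k\ge\beta\chi(\bz^k)$ in $o(n/\ln n)$ iterations, except with exponentially small probability. A decreasing schedule therefore cannot stop quickly before it reaches the critical parameter.
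\item[ii)] By a union bound, the best of $e^{\kappa_0n/2}$ restarts also fails with high probability.
\item[iii)] Let $\rho=0$ and $1<\beta<\beta^*$. By Theorem \ref{exist}, $n$ products followed by exhaustive search reach the tolerance $\varepsilon_0$ with $\tau=\beta\chi(\bz)$. So the complexity is $\Theta(n)$. The same is true for $\bz^*=0$ and every sufficiently small fixed $\rho>0$, with the constants of the case $\rho=0$. Otherwise, counterexamples with $\rho\to0$ would yield a diagonal sequence that satisfies Assumption \ref{ass} with $\rho=0$ and contradicts Theorem \ref{exist} or Theorem \ref{lower}.
\end{itemize}
\end{remark}

\section{Conclusion}
The theory of \eqref{SLR} left a wide interval between the step size $1/L$, below which stationarity is necessary for optimality, and $1/\lambda$, above which it is sufficient. On Gaussian data we have found where in this interval the cost of computation changes. At the normalized trace of the inverse Newton matrix, the number of products jumps from a constant to order $n$. This trace is obtained from a scalar equation, so it also supplies a rule for choosing $\tau$.

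Our results concern a fixed $\lambda$ and a fixed tolerance, and the lower bound concerns stationarity rather than the objective value. Three questions remain open: whether exact stationary points can be computed quickly up to the threshold, whether nearly stationary points beyond it exist for every $\rho$, and whether the barrier holds for all polynomial-time algorithms.

\end{document}
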